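\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hatX}{\hat{X}}
\newcommand{\hatx}{\hat{x}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\barQ}{\bar{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Pc}{\mathrm{P}_{\mathrm{c}}^{(n)}}

\begin{document}

\title{A Short Proof of the Exponential Strong Converse for Successive Refinement with Causal Decoder Side Information}
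\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit $k$-user successive refinement with causal decoder side information, for memoryless sources and finite alphabets. Zhou and Hero (2019) proved that a code of blocklength $n$ meets all $k$ distortion targets with probability at most $(2k+3)\exp(-nF)$, where the single-letter exponent $F$ is positive exactly outside the rate-distortion region. We give a short proof of the stronger bound $\exp(-2nF)$, with the same $F$ and for every $n$. The proof conditions the source on the success of the code, expands the entropy of the conditioned source in two ways, and applies Jensen's inequality. We also reprove the positivity of $F$ and obtain an explicit exponent that is quadratic in the distance to the region.
\end{abstract}

\section{Introduction}
In the $k$-user causal successive refinement problem, a source sequence $X^n$ is described by $k$ messages $S_1,\ldots,S_k$. User $j$ receives the first $j$ messages and sees its own side information $Y_{j,1},Y_{j,2},\ldots$ arrive one symbol at a time. It must commit to an estimate of $X_i$ as soon as $Y_{j,i}$ has arrived. The code succeeds if all $k$ users meet their distortion targets. Throughout, the source and the side information are jointly memoryless and all alphabets are finite.

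Zhou and Hero~\cite[Theorem 3]{zh} bounded the success probability of every code by $(2k+3)\exp(-nF)$, where $F$ is a single-letter function of the rates and the distortion targets. They also showed that $F>0$ outside the rate-distortion region~\cite[Lemma 2]{zh}, which gives an exponential strong converse. This paper proves both facts by a much shorter argument. The argument also removes the prefactor and doubles the exponent.

\subsection{Related Works}
Successive refinement goes back to Koshelev~\cite{koshelev} and to Equitz and Cover~\cite{equitz}, and Rimoldi~\cite{rimoldi} found its rate-distortion region. With causal side information, the region was determined by Weissman and El Gamal~\cite{weissman} for one user and by Maor and Merhav~\cite{maor} for two.

The only earlier proof of the strong converse for this problem that we know of is the one in~\cite{zh}. It follows Oohama's treatment of the Wyner-Ziv problem~\cite{oohama}. An information spectrum bound with $2k+2$ exceptional events is single-letterized through several Markov chains and turned into a moment generating function. That function is then controlled by a recursively chosen sequence of tilted distributions and H\"older's inequality.

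A different method is to condition the source on an event and single-letterize the resulting distribution. This idea appears in the work of Csisz\'ar~\cite{csiszar} and Marton~\cite{marton}. Gu and Effros~\cite{gu} used a change of measure to prove strong converses, and Tyagi and Watanabe~\cite{tw} extended the method to distributed problems by proving superadditivity of penalized rate functions. Hamad, Wigger and Sarkiss~\cite{hws} gave an asymptotic version based on typical sets. The method yields the exact strong converse exponent for the Wyner-Ahlswede-K\"orner (WAK) problem, as shown by Takeuchi and Watanabe~\cite{takeuchi}, and for the Wyner-Ziv problem, as shown by Watanabe~\cite{watanabe}. Zhou and Hero asked whether the technique of~\cite{tw} applies to causal side information~\cite[Section I-B]{zh}.

\subsection{Main Contribution and Challenges}
We show that it does, and that it recovers their non-asymptotic bound in full. Two points need attention.

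The first is that conditioning destroys the independence of the source letters, and with it the Markov chains used in the weak converse. For the Wyner-Ziv problem this is handled with a penalty term for the decoder and the Csisz\'ar sum identity~\cite{tw,watanabe}. Causal decoders turn out to be easier. Once the whole past is placed in the first auxiliary random variable, each reconstruction is a function of the user's auxiliary variables and current side information, under \emph{any} law of the source. The decoder penalties therefore vanish, and the ordinary chain rule treats all $k$ layers at once.

The second is that $F$ is defined through a cumulant generating function, whereas conditioning bounds an expectation. Jensen's inequality compares the two in the direction that we need, so no tilting is required.

Several ingredients are borrowed. The closest calculation is the WAK converse of Takeuchi and Watanabe~\cite[Section 4.2]{takeuchi}: for $k=1$, the two information inequalities in Lemma~\ref{lem:single} are essentially theirs. Our auxiliary variables are those of~\cite{zh} with a time index added. The bound given by Jensen's inequality appears in~\cite[Eq.~(73)]{zh}, where it serves to show that $F$ vanishes on the region. Our proof that $F$ is positive outside the region keeps the plan of~\cite{oohama,zh}, but needs only one application of H\"older's inequality and an elementary moment bound. Apart from basic properties of entropy and convexity, the only result we quote is the covering lemma, which is used for achievability alone.

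\section{Problem Formulation and Existing Results}
\subsection*{Notation}
Logarithms are natural, and $[m]:=\{1,\ldots,m\}$. We write $a^m$ for $(a_1,\ldots,a_m)$, so that $a^0$ is empty. Marginals and conditionals of a distribution $Q$ are identified by their arguments, as in $Q(x|w^j)$. Conditional distributions given null events are chosen arbitrarily. Relative entropy is denoted by $D(\cdot\|\cdot)$.

\subsection{Problem Formulation}
Fix $k\geq1$. Let $\bY:=(Y_1,\ldots,Y_k)$ and $Z:=(X,\bY)$, and let $P_Z$ be a distribution on a finite set $\calX\times\calY_1\times\cdots\times\calY_k$. The letters $Z_i=(X_i,Y_{1,i},\ldots,Y_{k,i})$, $i\in[n]$, are independent with law $P_Z$. User $j$ has a finite reconstruction alphabet $\hat{\calX}_j$ and a distortion measure $d_j:\calX\times\hat{\calX}_j\to[0,\infty)$. Let $\bar d$ be the largest value taken by $d_1,\ldots,d_k$.

\begin{definition}
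An $(n,M^k)$-code is a family of maps $f_j:\calX^n\to[M_j]$ and $\phi_{j,i}:[M_1]\times\cdots\times[M_j]\times\calY_j^i\to\hat{\calX}_j$, for $j\in[k]$ and $i\in[n]$. Its messages and reconstructions are
\begin{align}
S_j:=f_j(X^n),\qquad \hatX_{j,i}:=\phi_{j,i}(S^j,Y_{j,1},\ldots,Y_{j,i}).\label{eq:code}
\end{align}
\end{definition}

For distortion targets $D^k$, the non-excess-distortion probability of the code is
\begin{align}
\Pc(D^k):=\Pr\Big\{\frac1n\sum_{i\in[n]}d_j(X_i,\hatX_{j,i})\leq D_j\ \text{ for all }j\in[k]\Big\}.\label{eq:pc}
\end{align}

\begin{definition}
Let $\varepsilon\in(0,1)$. A tuple $(r^k,D^k)\in[0,\infty)^{2k}$ is $\varepsilon$-achievable if some sequence of $(n,M^k)$-codes has $\limsup_n\frac1n\log M_j\leq r_j$ for all $j\in[k]$ and $\liminf_n\Pc(D^k)\geq1-\varepsilon$. We write $\calR(\varepsilon)$ for the closure of the set of these tuples. The rate-distortion region is $\calR:=\bigcap_{\varepsilon\in(0,1)}\calR(\varepsilon)$.
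\end{definition}

Here $r_j$ is the rate of the $j$-th message. The parameters $R^k$ of~\cite{zh} are related to ours by the invertible substitution $r_j=R_j-\sum_{l<j}R_l$.

\subsection{Existing Results}
Let $T:=(X,\bY,W^k,\hatX^k)$, where each auxiliary random variable $W_j$ has a finite alphabet $\calW_j$, and let $t=(x,\by,w^k,\hatx^k)$ denote a value of $T$. We need only the direct half of the coding theorem.

\begin{theorem}\label{thm:direct}
If the law of $T$ factors as
\begin{align}
P_Z(x,\by)\,V(w^k|x)\prod_{j\in[k]}V_j(\hatx_j|w^j,y_j)\label{eq:markov}
\end{align}
for some channels $V,V_1,\ldots,V_k$, then $\calR$ contains the tuple given by $r_j=I(X;W_j|W^{j-1})$ and $D_j=\bbE[d_j(X,\hatX_j)]$, $j\in[k]$.
\end{theorem}

This is due to Maor and Merhav~\cite{maor} for $k=2$, and the extension to all $k$ is noted in~\cite{zh}. Appendix~\ref{app:direct} recalls the standard proof.

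\section{Main Results}
\subsection{Preliminaries}
We first define the exponent of Zhou and Hero. To each distribution $Q$ of $T$ we attach the following distribution of the form~\eqref{eq:markov}:
\begin{align}
\barQ(t):=P_Z(x,\by)\,Q(w^k|x)\prod_{j\in[k]}Q(\hatx_j|w^j,y_j).
\end{align}
By \emph{weights} we mean a pair $(\alpha^k,\beta^k)\in[0,1]^{2k}$ with $\sum_j(\alpha_j+\beta_j)=1$. Given weights and $\mu>0$, define on the support of $Q$
\begin{align}
\imath_{Q,1}(t)&:=\log\frac{Q(x|w_1)}{P_X(x)},\qquad
\imath_{Q,j}(t):=\log\frac{Q(x|w^j)}{Q(x|w^{j-1})}\quad(2\leq j\leq k),\\
g_Q(t)&:=\sum_{j\in[k]}\big(\alpha_j\imath_{Q,j}(t)+\beta_jd_j(x,\hatx_j)\big),\label{eq:g}\\
\omega_Q(t)&:=\log\frac{Q(t)}{\barQ(t)}+\mu g_Q(t),\label{eq:omega}
\end{align}
with $\omega_Q(t):=+\infty$ if $\barQ(t)=0$. Fix integers $N_1,\ldots,N_k\geq|\calX|$, and let $\calQ$ be the set of distributions of $T$ with $|\calW_j|\leq N_j$ for all $j$. For $\theta>0$, let
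\begin{align}
\Omega^{(\theta,\mu,\alpha^k,\beta^k)}&:=\inf_{Q\in\calQ}\Big(-\log\bbE_Q\big[e^{-\theta\omega_Q(T)}\big]\Big),\\
\kappa^{(\alpha^k,\beta^k)}(r^k,D^k)&:=\sum_{j\in[k]}(\alpha_jr_j+\beta_jD_j).
\end{align}
We abbreviate these to $\Omega$ and $\kappa$ when the arguments are clear. The exponent is
\begin{align}
F(r^k,D^k):=\sup\frac{\Omega-\theta\mu\kappa}{1+(2k+2)\theta+2\theta\mu\sum_{j\in[k]}\alpha_j},\label{eq:F}
\end{align}
where the supremum is over $\theta,\mu>0$ and all weights.

This is the function defined in~\cite[Eqs.~(14)--(21)]{zh}. Indeed,
\begin{align}
\frac{Q(t)}{\barQ(t)}=\frac{Q(x)}{P_X(x)}\cdot\frac{Q(\by|x,w^k)}{P_{\bY|X}(\by|x)}\cdot\prod_{j\in[k]}\frac{Q(\hatx_j|x,\by,w^k,\hatx^{j-1})}{Q(\hatx_j|w^j,y_j)},\label{eq:ratio}
\end{align}
and~\cite[Eq.~(16)]{zh} lists the logarithms of these factors, with the factor $j=1$ rewritten by Bayes' rule. The limits $N_j$ used there are multiples of $|\calX|$. Our results hold for every choice of $N_j\geq|\calX|$.

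Finally, let $\delta=\delta(r^k,D^k)$ be the distance from $(r^k,D^k)\in[0,\infty)^{2k}$ to $\calR$ in the maximum norm, and put
\begin{align}
K:=\max\{2|\calX|,\,e^{\bar d}\}.
\end{align}
Since $\calR$ is closed, $\delta>0$ exactly when $(r^k,D^k)\notin\calR$.

\begin{lemma}\label{lem:F}
Let $(r^k,D^k)\in[0,\infty)^{2k}$.
\begin{enumerate}
\item[(i)] If $(r^k,D^k)\notin\calR$, then $F(r^k,D^k)\geq\dfrac{\delta^2}{16(k+3)K}>0$.
\item[(ii)] If $(r^k,D^k)\in\calR(\varepsilon)$ for some $\varepsilon\in(0,1)$, and in particular if $(r^k,D^k)\in\calR$, then $F(r^k,D^k)=0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:F} is a quantitative form of~\cite[Lemma 2]{zh}. We prove it in Section~\ref{sec:F}.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $n\geq1$ and $(r^k,D^k)\in[0,\infty)^{2k}$. Every $(n,M^k)$-code with
\begin{align}
\log M_j\leq nr_j\quad\text{for all }j\in[k]\label{eq:rates}
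\end{align}
satisfies
\begin{align}
\Pc(D^k)\leq\exp\big(-2nF(r^k,D^k)\big).\label{eq:main}
\end{align}
\end{theorem}

The proof occupies Section~\ref{sec:main} and uses neither Theorem~\ref{thm:direct} nor Lemma~\ref{lem:F}. We make two remarks.

First, a probability is at most its square root. Hence~\eqref{eq:main} gives $\Pc(D^k)\leq\exp(-nF)$, and so it implies the bound $(2k+3)\exp(-nF)$ of~\cite[Theorem 3]{zh}.

Second, the proof uses the decoders only through the fact that $\hatX_{j,i}$ is a function of $(S^j,Z^{i-1},Y_{j,i})$. Thus~\eqref{eq:main} remains true if each user is also shown the past source symbols and the past side information of all other users.

Theorem~\ref{thm:main} and Lemma~\ref{lem:F} give the exponential strong converse. The same estimates yield the following explicit form, whose constant depends only on $|\calX|$ and $\bar d$.

\begin{theorem}\label{thm:sc}
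If $(r^k,D^k)\in[0,\infty)^{2k}$ lies outside $\calR$, then for every $n$, every $(n,M^k)$-code obeying~\eqref{eq:rates} satisfies
\begin{align}
\Pc(D^k)\leq\exp\Big(-\frac{n\delta^2}{12K}\Big).\label{eq:explicit}
\end{align}
Moreover, $\calR(\varepsilon)=\calR$ for all $\varepsilon\in(0,1)$.
\end{theorem}

Theorem~\ref{thm:sc} is proved along with Lemma~\ref{lem:F} in Section~\ref{sec:F}. The cases $k=1$ and $k=2$ cover the problems of~\cite{weissman} and~\cite{maor}.

\section{Proof of the Non-Asymptotic Converse Bound (Theorem~\ref{thm:main})}\label{sec:main}
\subsection{Preliminaries}
Call a distribution $Q$ of $T$ \emph{admissible} if, almost surely under $Q$, we have $P_Z(Z)>0$ and each $\hatX_j$ is a function of $(W^j,Y_j)$. For such $Q$, the product over $j$ in~\eqref{eq:ratio} equals one on the support. Therefore
\begin{align}
D(Q\|\barQ)=c-H(X)-H(\bY|X,W^k),\qquad c:=\bbE_Q[-\log P_Z(Z)],\label{eq:div}
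\end{align}
where the entropies are computed under $Q$.

Fix a code obeying~\eqref{eq:rates}, and let $\calA$ be the set of sequences $z^n$ for which the event in~\eqref{eq:pc} occurs. We may assume that $\calA$ has positive probability, and we define $E\geq0$ by
\begin{align}
\Pc(D^k)=P_Z^n(\calA)=e^{-nE}.
\end{align}
Let $\tZ^n=(\tX^n,\tY^n)$ have law $P_Z^n(\,\cdot\,|\calA)$. In this section, $S_j$ and $\hatX_{j,i}$ denote the outputs of the code on the input $\tZ^n$. Take $J$ uniform on $[n]$ and independent of $\tZ^n$, and set
\begin{align}
Z:=\tZ_J,\qquad W_1:=(J,\tZ^{J-1},S_1),\qquad W_j:=S_j\ \ (j\geq2),\qquad \hatX_j:=\hatX_{j,J}.\label{eq:aux}
\end{align}
Let $Q$ be the law of the resulting $T$. It is admissible, because the decoders in~\eqref{eq:code} are causal.

\subsection{Proof Steps}
\begin{lemma}\label{lem:single}
The distribution $Q$ defined by~\eqref{eq:aux} satisfies
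\begin{align}
D(Q\|\barQ)\leq E,\qquad \bbE_Q[\imath_{Q,1}]\leq r_1+E,\qquad \bbE_Q[\imath_{Q,j}]\leq r_j\ \ (j\geq2),\label{eq:single}
\end{align}
and $\bbE_Q[d_j(X,\hatX_j)]\leq D_j$ for all $j\in[k]$.
\end{lemma}

\begin{proof}
The distortion bounds hold because $\tZ^n\in\calA$. Each $z^n\in\calA$ has conditional probability $e^{nE}\prod_iP_Z(z_i)$, so
\begin{align}
H(\tZ^n)=n(c-E).\label{eq:entropy}
\end{align}
We expand this entropy in two ways.

First reveal the source sequence. Since $(\tX^n,\tY^{i-1})$ determines $(\tX_i,\tZ^{i-1},S^k)$,
\begin{align}
H(\tZ^n)=H(\tX^n)+\sum_{i\in[n]}H(\tY_i|\tX^n,\tY^{i-1})\leq nH(X)+nH(\bY|X,W^k).
\end{align}
By~\eqref{eq:div} and~\eqref{eq:entropy}, this says that $D(Q\|\barQ)\leq E$.

Next reveal the first $j$ messages instead. They are functions of $\tZ^n$, so for every $j\in[k]$,
\begin{align}
H(\tZ^n)=H(S^j)+\sum_{i\in[n]}H(\tZ_i|\tZ^{i-1},S^j)=H(S^j)+nH(Z|W^j).\label{eq:chain}
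\end{align}
Passing from $Z$ to its component $X$ cannot increase a relative entropy. Hence~\eqref{eq:entropy} and the case $j=1$ of~\eqref{eq:chain} give
\begin{align}
\bbE_Q[\imath_{Q,1}]\leq\bbE_Q\Big[\log\frac{Q(Z|W_1)}{P_Z(Z)}\Big]=c-H(Z|W_1)=E+\frac{H(S_1)}{n}\leq E+r_1.
\end{align}
For $j\geq2$, subtracting the cases $j-1$ and $j$ of~\eqref{eq:chain} gives
\begin{equation*}
\bbE_Q[\imath_{Q,j}]=I(X;W_j|W^{j-1})\leq I(Z;W_j|W^{j-1})=\frac{H(S_j|S^{j-1})}{n}\leq r_j.\qedhere
\end{equation*}
\end{proof}

The alphabets in~\eqref{eq:aux} grow with $n$, so $Q$ need not belong to $\calQ$. A routine cardinality reduction, proved in Appendix~\ref{app:card}, takes care of this.

\begin{lemma}\label{lem:card}
Fix weights and $\mu>0$. For every admissible $Q$ there is an admissible $Q'$ with $|\calW_j|\leq|\calX|$ for all $j\in[k]$ and $\bbE_{Q'}[\omega_{Q'}]\leq\bbE_Q[\omega_Q]$.
\end{lemma}

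Now fix weights and $\theta,\mu>0$. Since $Q'\in\calQ$, Jensen's inequality followed by Lemmas~\ref{lem:card} and~\ref{lem:single} yields
\begin{align}
\Omega\leq\theta\,\bbE_{Q'}[\omega_{Q'}]\leq\theta\big(D(Q\|\barQ)+\mu\,\bbE_Q[g_Q]\big)\leq\theta\big(E+\mu\alpha_1E+\mu\kappa\big).
\end{align}
In other words,
\begin{align}
\Omega-\theta\mu\kappa\leq\theta(1+\mu\alpha_1)E.\label{eq:key}
\end{align}
The denominator in~\eqref{eq:F} is at least $2\theta(1+\mu\alpha_1)$, and $E\geq0$. Hence $F(r^k,D^k)\leq E/2$, which is Theorem~\ref{thm:main}.

\section{Proof of Properties of the Exponent (Lemma~\ref{lem:F} and Theorem~\ref{thm:sc})}\label{sec:F}
\subsection{Supporting Hyperplanes of the Rate-Distortion Region}
The region $\calR$ is convex. Indeed, running two codes on consecutive sub-blocks preserves causality, so by the union bound every convex combination of two $\varepsilon/2$-achievable tuples lies in $\calR(\varepsilon)$. Also, increasing a coordinate never leads out of $\calR$. The tuple with zero rates and all distortions equal to $\bar d$ lies in $\calR$, so $\delta\leq\bar d\leq K$.

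For given weights, let $\kappa^*\geq0$ be the infimum of $\kappa^{(\alpha^k,\beta^k)}$ over $\calR$. If $(r^k,D^k)\notin\calR$, the open cube of half-width $\delta$ centered at this tuple misses $\calR$. Some nonzero linear functional is therefore no larger anywhere on the cube than it is anywhere on $\calR$. Being bounded below on $\calR$, it has nonnegative coefficients. Scaling them to sum to one, we obtain weights for which
\begin{align}
\kappa^{(\alpha^k,\beta^k)}(r^k,D^k)+\delta\leq\kappa^*.\label{eq:sep}
\end{align}
The next lemma, proved in Appendix~\ref{app:holder}, compares $\Omega$ with $\kappa^*$.

\begin{lemma}\label{lem:holder}
For all weights, $\theta=\frac12$ and $0<\mu\leq\frac12$, we have $\Omega\geq\frac{\mu}{2}\kappa^*-K\mu^2$.
\end{lemma}

\subsection{Proof of Claim (i)}
Take the weights in~\eqref{eq:sep}, $\theta=\frac12$ and $\mu=\delta/(4K)\leq\frac14$. By Lemma~\ref{lem:holder},
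\begin{align}
\Omega-\theta\mu\kappa\geq\frac{\mu\delta}{2}-K\mu^2=\frac{\delta^2}{16K}.\label{eq:gap}
\end{align}
For these parameters the denominator in~\eqref{eq:F} is at most $k+3$, which proves Claim (i). Moreover, the right side of~\eqref{eq:key} is at most $\frac34E$. Thus~\eqref{eq:gap} gives $E\geq\delta^2/(12K)$, which is~\eqref{eq:explicit}.

\subsection{Proof of Claim (ii)}
Letting $\mu\to0$ in Lemma~\ref{lem:holder} shows that $F\geq0$ everywhere. Suppose that $(r^k,D^k)$ is $\varepsilon$-achievable, and apply~\eqref{eq:key} to each code of an achieving sequence, with its actual rates $\frac1n\log M_j$. Along this sequence $E\to0$, so $\Omega\leq\theta\mu\,\kappa^{(\alpha^k,\beta^k)}(r^k,D^k)$ for all values of the parameters. This inequality extends to the closure $\calR(\varepsilon)$, and Claim (ii) follows.

Claims (i) and (ii) together show that $\calR(\varepsilon)\subseteq\calR$. The reverse inclusion holds by definition, so the proof of Theorem~\ref{thm:sc} is also complete.

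\section{Conclusion}
For memoryless sources on finite alphabets, the non-asymptotic converse of Zhou and Hero follows from two expansions of the entropy of the source conditioned on success. Causality helps the argument, since the chain rule reveals the letters in the same order in which the decoders see them. Theorem~\ref{thm:main} also shows that $F$ is not the optimal strong converse exponent wherever it is positive and finite. We do not claim that $2F$ is optimal, and we have not determined the exact exponent.

\appendix

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}
A sequence is $\epsilon$-typical if the frequency of each letter is within a factor $1\pm\epsilon$ of its probability. We use the covering lemma~\cite[Lemma 3.3]{egk}, which states the following for a triple $(U,X,W)$ on finite alphabets and $0<\epsilon'<\epsilon$. Suppose that $(U^n,X^n)$ is $\epsilon'$-typical with probability tending to one. Draw at least $e^{nr}$ sequences from $\prod_iP_{W|U}(\cdot|U_i)$, conditionally independent of each other and of $X^n$ given $U^n$. Then, with probability tending to one, some drawn sequence is jointly $\epsilon$-typical with $(U^n,X^n)$, provided that $r>I(X;W|U)+\xi(\epsilon)$. Here $\xi(\epsilon)\to0$ as $\epsilon\to0$.

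Let $\psi_j(w^j,y_j)$ be a letter $\hatx_j$ minimizing $\bbE[d_j(X,\hatx_j)|W^j=w^j,Y_j=y_j]$. By~\eqref{eq:markov}, $\bbE[d_j(X,\psi_j(W^j,Y_j))]\leq D_j$. Fix $\gamma>0$, put $M_j=\lceil e^{n(r_j+\gamma)}\rceil$, and choose $0<\epsilon_0<\cdots<\epsilon_k\leq\gamma$ sufficiently small.

Generate a random tree of codewords. Each node at depth $j-1$ has $M_j$ children, drawn independently and letter by letter from $P_{W_j|W^{j-1}}$ given the codewords on the path to that node. The encoders descend the tree. The message $S_j$ names the first child that is jointly $\epsilon_j$-typical with $X^n$ and the path so far, or the first child if there is none. By the covering lemma with $U=W^{j-1}$, all $k$ steps succeed with probability tending to one.

User $j$ applies $\psi_j$ letter by letter, which is causal. Given $X^n$ and the tree, if all steps succeed, its distortion has mean at most $(1+\gamma)D_j$ and variance at most $\bar d^{\,2}/n$. By Chebyshev's inequality, some sequence of fixed trees meets all the targets $(1+\gamma)D_j+\gamma$ with probability tending to one. Letting $\gamma\to0$ finishes the proof.

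\subsection{Proof of Lemma~\ref{lem:card}}\label{app:card}
We use the standard perturbation argument; see~\cite{gohari} and~\cite[Appendix C]{egk}. By~\eqref{eq:g}, \eqref{eq:omega} and~\eqref{eq:div}, for admissible $Q$ the quantity $L(Q):=\bbE_Q[\omega_Q]$ is the expectation of a fixed function of $(Z,\hatX^k)$ plus a fixed linear combination of
\begin{align*}
H(X),\quad H(X|W^1),\ \ldots,\ H(X|W^k),\quad H(\bY|X,W^k).
\end{align*}
Call $w$ a successor of $u$ if $Q(W^{j-1}=u,W_j=w)>0$; for $j=1$, the prefix $u$ is empty. Suppose that some prefix $u$ has more than $|\calX|$ successors. Then the nonzero, nonnegative vectors $Q_{XW^j}(\cdot,u,w)\in\mathbb{R}^{\calX}$ satisfy a linear relation $\sum_wb(w)Q_{XW^j}(\cdot,u,w)=0$ whose coefficients take both signs. Put
\begin{align}
Q_\tau(t):=Q(t)\big(1+\tau\,b(w_j)\,1\{w^{j-1}=u\}\big).
\end{align}
The values of $\tau$ with $Q_\tau\geq0$ form a compact interval containing $0$. On this interval $Q_\tau$ is an admissible distribution with the same law of $(X,W^{j-1})$ as $Q$, so $H(X)$ and $H(X|W^l)$, $l<j$, are constant. For $l\geq j$, the conditional laws given $W^l$ do not change, so the remaining entropies are affine in $\tau$. Thus $L(Q_\tau)$ is affine in $\tau$. At one of the two endpoints, $L$ is no larger than $L(Q)$ and the support is strictly smaller.

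After finitely many such steps, every prefix has at most $|\calX|$ successors. Number the successors of each prefix by elements of $[|\calX|]$, and replace each $W_j$ by its number. This relabels every $W^j$ bijectively, so it preserves both admissibility and $L$.

\subsection{Proof of Lemma~\ref{lem:holder}}\label{app:holder}
Fix $Q\in\calQ$. Write $s:=\mu/2\leq\frac14$, $a:=\sum_j\alpha_j\leq1$ and $g:=g_{\barQ}$. Let $\calS$ be the intersection of the supports of $Q$ and $\barQ$, so that
\begin{align}
\bbE_Q\big[e^{-\omega_Q/2}\big]=\sum_{t\in\calS}\sqrt{Q(t)\barQ(t)}\;e^{-sg_Q(t)}.
\end{align}
On $\calS$, put $\rho_0:=1$ and $\rho_j:=\barQ(x|w^j)/Q(x|w^j)$ for $j\in[k]$. Then $e^{-g_Q}=e^{-g}\prod_j(\rho_j/\rho_{j-1})^{\alpha_j}$, so the summand equals
\begin{align}
\big(\barQ e^{-4sg}\big)^{1/4}\;Q^{1/2-sa}\;\barQ^{1/4-sa}\prod_{j\in[k]}(Q\rho_j)^{s\alpha_j}\,(\barQ/\rho_{j-1})^{s\alpha_j}.
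\end{align}
The exponents are nonnegative and add up to one. Every base except the first has sum at most one over $\calS$. Indeed, for $j\in[k]$ we have $\sum_{\calS}Q\rho_j\leq\sum_{x,w^j}Q(w^j)\barQ(x|w^j)=1$, and symmetrically $\sum_{\calS}\barQ/\rho_j\leq1$. H\"older's inequality therefore gives
\begin{align}
\bbE_Q\big[e^{-\omega_Q/2}\big]\leq\big(\bbE_{\barQ}[e^{-2\mu g}]\big)^{1/4}.\label{eq:holder}
\end{align}

We need two facts about $g$. First, $\barQ$ has the form~\eqref{eq:markov}, so Theorem~\ref{thm:direct} shows that $\bbE_{\barQ}[g]$ is the value of $\kappa^{(\alpha^k,\beta^k)}$ at a point of $\calR$. Hence $\bbE_{\barQ}[g]\geq\kappa^*$. Second, since $\barQ_X=P_X$, for every $j\in[k]$ we have
\begin{align}
\bbE_{\barQ}\big[e^{|\imath_{\barQ,j}|}\big]\leq\bbE_{\barQ}\Big[\frac{1}{\barQ(X|W^j)}+\frac{1}{\barQ(X|W^{j-1})}\Big]\leq2|\calX|.
\end{align}
As $g$ is a convex combination of the functions $\imath_{\barQ,j}$ and $d_j$, convexity of $v\mapsto e^{|v|}$ gives $\bbE_{\barQ}[e^{|g|}]\leq K$.

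For $0\leq\lambda\leq1$ and real $v$, the exponential series shows that $e^{-\lambda v}\leq1-\lambda v+\lambda^2e^{|v|}$. Taking $\lambda=2\mu$, we get
\begin{align}
\bbE_{\barQ}[e^{-2\mu g}]\leq1-2\mu\kappa^*+4K\mu^2\leq\exp(-2\mu\kappa^*+4K\mu^2).
\end{align}
Together with~\eqref{eq:holder}, this gives $-\log\bbE_Q[e^{-\omega_Q/2}]\geq\frac\mu2\kappa^*-K\mu^2$ for every $Q\in\calQ$, as required.

\end{document}
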